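# A geometric-mean law for quantum chi-squared tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the cost of learning an arbitrary family of finite-dimensional quantum states in Bures chi-squared divergence with collective measurements. Suppose that the affine hull of the family has dimension $m$, and that for some $h\ge1$ and every $n$, the family can be learned from $n$ copies with expected squared Bures distance at most $h/n$. We prove that $O(\sqrt{hm}/\varepsilon)$ copies give expected chi-squared error $\varepsilon$, for $0<\varepsilon\le1$. One can always take $h=O(m)$. The bound has no logarithmic factors and does not involve the Hilbert-space dimension or the eigenvalues of the states. For all integers $1\le h\le m$ with $m\ge2$, some family attains it up to a constant. The known rate $\sqrt r\,d^{3/2}/\varepsilon$ for rank-$r$ states is the case $h\asymp rd$, $m\asymp d^2$. Every convex family has copy complexity $\Theta(m/\varepsilon)$ once $\varepsilon$ is below a family-dependent threshold, whereas adaptive one-copy measurements can require $\Omega(m^2/\varepsilon)$. The proof allocates output mass by maximizing the volume of a loss ellipsoid, and removes noise by a stochastic-gradient recursion with operator-valued entries. The measurement is obtained by a minimax argument and is not claimed to be efficient.

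## 1 Introduction

The cost of tomography is often proportional to the number of unknown parameters. Bures chi-squared divergence is an exception. States of rank at most $r$ in dimension $d$ have about $rd$ parameters and can be learned to infidelity $\varepsilon$ from $O(rd/\varepsilon)$ copies. Chi-squared error $\varepsilon$ costs $\Theta(\sqrt r\,d^{3/2}/\varepsilon)$ copies with collective measurements. We ask what governs this cost for other families of states.

Flammia and O'Donnell [6] obtained the upper bound for rank-$r$ states with additional logarithmic factors. Pelecanos, Spilecki, Tang, and Wright [16, Theorem 1.4] removed those factors. The matching lower bound is proved in [1]; see also [17, Section 10.30.65]. The paper [1], which is our starting point, attributes the excess cost to the mass that an estimate must place in directions the data have not excluded.

The rate can be written as
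$$\sqrt r\,d^{3/2}=\sqrt{(rd)\cdot d^2}.$$
The first factor is the cost of learning in fidelity. The second is the dimension of the space spanned by the rank-$r$ states. We prove that the geometric mean of these two quantities bounds the chi-squared cost of every family.

The earlier upper bounds estimate a whole $d\times d$ matrix and regularize with multiples of the identity, so their cost grows with $d$. That is too expensive for a mixture of a few known many-body states, or for a small system observed through a known channel with a large output. Local asymptotic theory [20] and work on quantum finite mixtures [5] treat quadratic losses on the parameters. For classical distributions, chi-squared risk on the full simplex is studied in [11], and relative-entropy risk for general models and for mixtures in [19, 4]. We know of no earlier finite-sample chi-squared bound for general quantum families that is independent of $d$.

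Our proof has three steps. Starting from an estimate that is accurate in fidelity, we add a small positive matrix chosen to maximize the volume of a chi-squared ellipsoid. This is a Bures-metric version of the determinant argument behind Lewis's change of density [12]. It reduces the problem to estimating the means of $m$ observables whose squares have a bounded sum.

Plain averaging estimates these means with total squared error about $m/n$, which is too large. The main step is a filter that suppresses most of this noise. It has the form of the least-mean-squares recursion analyzed in [3], but its entries are observables on different copies. A geometric series of completely positive maps controls the terms caused by noncommutativity.

The filtered observables do not commute. The last step replaces them by one measurement, using the known fact that the pretty good measurement loses at most a factor of two in Bayesian squared error [14, 2]. Mean-squared-error bounds for this measurement, its repeated use with updated priors, and the passage to a minimax learner also appear in recent work on shadow tomography [9, 10].

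### 1.1 Models, risks, and results

Let $\mathcal D_d$ be the set of density matrices on $\mathbb C^d$. For $A>0$ and Hermitian $X$, put
$$\mathcal J_A(X)=\tfrac12(AX+XA),\qquad \|X\|_A^2=\operatorname{Tr}[X\mathcal J_A^{-1}(X)].$$
The Bures chi-squared divergence is $\chi^2_{\mathrm B}(\rho\,\|\,\sigma)=\|\rho-\sigma\|_\sigma^2$. When $\sigma$ is singular, it is computed on $\operatorname{supp}\sigma$ if that space contains $\operatorname{supp}\rho$, and is infinite otherwise. The Bures distance is the metric
$$\mathsf b(\rho,\rho')=\min\{\|X-Y\|_{\mathrm F}: X,Y\in\mathbb C^{d\times d},\ XX^*=\rho,\ YY^*=\rho'\}.$$
It satisfies $\mathsf b^2\le\chi^2_{\mathrm B}$ [1, Lemma 1.4], and $1-\mathsf b^2/2$ is the root fidelity.

**Definition 1.1** (Models and risks)**.** A *model* is a known set $\mathcal C\subseteq\mathcal D_d$ with at least two elements. Its *affine dimension* is the real dimension $m$ of
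$$V=\operatorname{span}_{\mathbb R}\{\rho-\rho':\rho,\rho'\in\mathcal C\}.$$
An $n$-copy learner is a positive operator-valued measure (POVM) on $(\mathbb C^d)^{\otimes n}$ with outcomes $\widehat\sigma\in\mathcal D_d$. The outcome need not belong to $\mathcal C$. Define
$$R^{\mathsf b}_n=\inf\sup_{\rho\in\mathcal C}\mathbb E_\rho\,\mathsf b(\rho,\widehat\sigma)^2,\qquad R^\chi_n=\inf\sup_{\rho\in\mathcal C}\mathbb E_\rho\,\chi^2_{\mathrm B}(\rho\,\|\,\widehat\sigma),$$
with infima over $n$-copy learners. Let $N(\mathcal C,\varepsilon)$ be the least $n$ with $R_n^\chi\le\varepsilon$.

By Markov's inequality, upper bounds on $N$ also hold, up to a constant, for error $\varepsilon$ with probability $2/3$. All implied constants are universal.

**Theorem 1.2** (Geometric-mean law)**.** *There is a universal constant $C$ such that, for every model of affine dimension $m$ and every $n\ge1$,*
$$R^\chi_{5n}\le C(\eta+\eta^2),\qquad\text{where }\ \eta=\sqrt{R^{\mathsf b}_n\cdot\frac mn}. \tag{1}$$
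*Moreover, $R^{\mathsf b}_n\le Cm/n$. Consequently, for $0<\varepsilon\le1$, every model satisfies $N(\mathcal C,\varepsilon)=O(m/\varepsilon)$. If $h\ge1$ and $R_n^{\mathsf b}\le h/n$ for all $n\ge1$, then*
$$N(\mathcal C,\varepsilon)=O\big(\sqrt{hm}/\varepsilon\big). \tag{2}$$

We do not claim that (2) is tight for each individual model. The next theorem shows that no better bound in terms of $h$ and $m$ exists, and that collective measurements are essential.

**Theorem 1.3** (Lower bounds)**.**

1. *For all integers $m\ge2$ and $1\le h\le m$, there is a model of affine dimension $m$ with $R_n^{\mathsf b}\le h/n$ for all $n\ge1$ and $R_n^\chi\ge\sqrt{hm}/(20n)$ for all $n\ge h$.*
2. *Every convex model of affine dimension $m$ has $R_n^\chi\ge R_n^{\mathsf b}\ge m/(768n)$ for all $n$ above a model-dependent threshold.*
3. *For every $m\ge1$, there is a convex model of affine dimension $m$ on which every learner using adaptive one-copy measurements on $n$ copies has worst-case expected chi-squared loss at least $m^2/(2n+4\pi^2m^2)$.*

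Theorem 1.2 gives the following explicit rates.

**Corollary 1.4** (Examples)**.** *Let $0<\varepsilon\le1$ and $M,q\ge2$. The copy complexity $N(\mathcal C,\varepsilon)$ obeys the bounds below. The known states and the output of the known channel may have any finite dimension.*

| Model | Copies |
|---|---|
| States of rank at most $r$ on $\mathbb C^d$ | $O(\sqrt r\,d^{3/2}/\varepsilon)$ |
| Mixtures of $M$ known states | $O(M/\varepsilon)$ |
| Mixtures of at most $s$ of $M$ known states | $O(\sqrt{sM\log(M/\varepsilon)}/\varepsilon)$ |
| One of $M$ known states | $O(\sqrt{M\log M}/\varepsilon)$ |
| Outputs of a known channel with input space $\mathbb C^q$ | $O(q^2/\varepsilon)$ |
| The same, for inputs of rank at most $r$ | $O(\sqrt{rq^3\log(q/\varepsilon)}/\varepsilon)$ |

The first row recovers the rate of [16]. In the last two rows the learner receives only channel outputs, so it cannot perform tomography on the input.

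### 1.2 Comparison inequalities

Completing the square gives, with $H$ ranging over Hermitian matrices,
$$\|X\|_A^2=\max_H\{2\operatorname{Tr}(HX)-\operatorname{Tr}(AH^2)\}=\max_{H\ne0}\frac{(\operatorname{Tr}HX)^2}{\operatorname{Tr}(AH^2)}. \tag{3}$$
Thus $\|X\|_A^2$ is decreasing in $A$ and homogeneous of degree $-1$ in $A$. By Cauchy–Schwarz, $\|T\|_A^2\le\operatorname{Tr}T$ whenever $0\preceq T\preceq A$.

**Lemma 1.5** (Four comparisons)**.** *Let $\rho,\rho',\xi$ be states with $\xi>0$. Let $\sigma\succeq\xi$ and $a=\operatorname{Tr}(\sigma-\xi)$.*

*(a) There is $T\succeq0$ with $\rho\preceq2\xi+2T$ and $\operatorname{Tr}T=\mathsf b(\rho,\xi)^2$.*

*(b) For Hermitian $H$,*
$$\big(\operatorname{Tr}[(\rho-\rho')H]\big)^2\le2\,\mathsf b(\rho,\rho')^2\operatorname{Tr}[(\rho+\rho')H^2].$$

*(c) With $y=\|\rho-\rho'\|_\sigma$,*
$$\mathsf b(\rho,\rho')^2\le y^2+2y\big(\mathsf b(\rho,\xi)+\sqrt a\big).$$

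*(d) The state $\widehat\sigma=(\rho'+\sigma)/(2+a)$ satisfies*
$$\chi^2_{\mathrm B}(\rho\,\|\,\widehat\sigma)\le2(2+a)\|\rho-\rho'\|_\sigma^2+6\,\mathsf b(\rho',\xi)^2+6a.$$

*Proof.* Let $X,Y$ attain the Bures distance of the pair in question, and put $E=X-Y$. Part (a) is the inequality $XX^*\preceq2YY^*+2EE^*$. Part (b) follows from $XX^*-YY^*=EX^*+YE^*$ and Cauchy–Schwarz.

For (c), recall that measurement does not increase $\mathsf b$, and that measurement in some orthonormal basis preserves $\mathsf b(\rho,\rho')$ [7]. Let $p,p',q$ be the diagonals of $\rho,\rho',\sigma$ in that basis, and set
$$x_i=\big|\sqrt{p_i}-\sqrt{p_i'}\big|,\qquad y_i=|p_i-p_i'|/\sqrt{q_i},\qquad z_i=\big|\sqrt{q_i}-\sqrt{p_i}\big|.$$
Then $x_i(\sqrt{p_i}+\sqrt{p_i'})\le y_i(\sqrt{p_i}+z_i)$. Since $x_i\le\sqrt{p_i}+\sqrt{p_i'}$, this gives $x_i^2\le x_iy_i+y_iz_i$, and hence $x_i^2\le y_i^2+2y_iz_i$. Restricting (3) to diagonal $H$ shows that $\sum_iy_i^2\le y^2$. The triangle inequality through the diagonal of $\xi$ gives $(\sum_iz_i^2)^{1/2}\le\sqrt a+\mathsf b(\rho,\xi)$. Sum over $i$ and apply Cauchy–Schwarz.

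For (d), put $W=\rho'+\sigma$. The loss equals $(2+a)\|\rho-\widehat\sigma\|_W^2$, and
$$\rho-\widehat\sigma=(\rho-\rho')+\frac{(\rho'-\xi)+a\rho'-(\sigma-\xi)}{2+a}.$$
The three terms in the numerator have squared $W$-norms at most $2\mathsf b(\rho',\xi)^2$, $a^2$, and $a$, the first by (b). The loss is therefore at most
$$2(2+a)\|\rho-\rho'\|_\sigma^2+\frac{6}{2+a}\big(2\mathsf b(\rho',\xi)^2+a^2+a\big),$$
which implies (d). □

## 2 Allocating mass by volume maximization

For a general model there is no reason to spread extra mass isotropically. We let the model determine the allocation, by maximizing the volume of the ellipsoid $\{X\in V:\|X\|_\sigma\le1\}$ under a penalty on $\operatorname{Tr}\sigma$.

**Lemma 2.1** (Reference matrix)**.** *For every state $\xi>0$ and every $\kappa>0$, there are a matrix $\sigma\succeq\xi$ and Hermitian matrices $L_1,\dots,L_m$ such that*
$$\operatorname{Tr}(\sigma-\xi)\le\frac m\kappa,\qquad \Lambda:=\sum_jL_j^2\preceq\kappa\mathrm I,\qquad \operatorname{Re}\operatorname{Tr}(\sigma L_iL_j)=\delta_{ij}. \tag{4}$$
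*Writing $\mu(\rho)=(\operatorname{Tr}\rho L_j)_{j=1}^m\in\mathbb R^m$, we also have*
$$\|\rho-\rho'\|_\sigma=|\mu(\rho)-\mu(\rho')|\qquad(\rho,\rho'\in\mathcal C), \tag{5}$$
$$\operatorname{Tr}(\rho\Lambda)\le2m+2\kappa\,\mathsf b(\rho,\xi)^2\qquad(\rho\in\mathcal D_d). \tag{6}$$

*Proof.* Let $\Gamma(\sigma)$ be the Gram matrix of a fixed basis of $V$ in the inner product of $\|\cdot\|_\sigma$. The volume of the ellipsoid is proportional to $\det\Gamma(\sigma)^{-1/2}$. Minimize
$$f(\sigma)=\log\det\Gamma(\sigma)+\kappa\operatorname{Tr}\sigma\qquad\text{over }\sigma\succeq\xi.$$
Since $\|X\|_\sigma^2\ge\|X\|_{\mathrm F}^2/\operatorname{Tr}\sigma$, the function $f$ is at least a constant plus $\kappa\operatorname{Tr}\sigma-m\log\operatorname{Tr}\sigma$. A minimizer $\sigma$ therefore exists.

Changing the basis adds a constant to $f$, so we may use a basis $X_1,\dots,X_m$ that is orthonormal at this minimizer. Set $L_j=\mathcal J_\sigma^{-1}(X_j)$. Orthonormality gives the last identity in (4), the identity (5), and $\operatorname{Tr}(\sigma\Lambda)=m$.

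The derivative of $\|X_j\|_\sigma^2$ with respect to $\sigma$ in direction $Z$ is $-\operatorname{Tr}[L_j\mathcal J_Z(L_j)]=-\operatorname{Tr}(ZL_j^2)$. Hence the derivative of $f$ is $\operatorname{Tr}[Z(\kappa\mathrm I-\Lambda)]$. It is nonnegative in every feasible direction. The directions $Z\succeq0$ give $\Lambda\preceq\kappa\mathrm I$. The direction $Z=\xi-\sigma$ gives
$$\kappa\operatorname{Tr}(\sigma-\xi)\le\operatorname{Tr}[(\sigma-\xi)\Lambda]\le m.$$
Finally, (6) follows from Lemma 1.5(a) and $\xi\preceq\sigma$. □

## 3 From separate observables to one measurement

By (5), it remains to estimate the vector $\mu(\rho)$. This section shows that we may design an observable for each coordinate without requiring these observables to commute.

### 3.1 Priors and the pretty good measurement

**Lemma 3.1** (Finite priors suffice)**.** *Take either of the losses $\mathsf b^2$ and $\chi^2_{\mathrm B}$. Suppose that for every finitely supported prior on $\mathcal C$, some $n$-copy learner has average risk at most $R$. Then one $n$-copy learner has risk at most $R$ at every $\rho\in\mathcal C$.*

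*Proof.* The $n$-copy POVMs with outcomes in the compact set $\mathcal D_d$ form a convex, weak-* compact set. Each loss is an increasing limit of nonnegative continuous losses $\ell_k$. For $\chi^2_{\mathrm B}$, take
$$\ell_k(\rho,\sigma)=\max_{H=H^*,\ \|H\|_{\mathrm{op}}\le k}\{2\operatorname{Tr}[H(\rho-\sigma)]-\operatorname{Tr}(\sigma H^2)\},$$
which has the correct limit also for singular $\sigma$.

For a finite $F\subseteq\mathcal C$, consider the POVMs whose $\ell_k$-risk is at most $R$ throughout $F$. This set is closed. It is nonempty by the minimax theorem, applied to the compact convex set of risk vectors in $\mathbb R^F$. As $k$ and $F$ vary, these sets have the finite intersection property. A POVM in their intersection has the required risk, by monotone convergence. □

Given a finite ensemble $(\pi_x,\omega_x)$ with average $\bar\omega$, the *pretty good measurement* has elements $\pi_y\bar\omega^{-1/2}\omega_y\bar\omega^{-1/2}$. Inverses are taken on the support, and the measurement is completed arbitrarily on the kernel. The true label $X$ and the outcome $Y$ have the symmetric joint law
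$$\mathbb P(X=x,Y=y)=\pi_x\pi_y\operatorname{Tr}(\omega_x\bar\omega^{-1/2}\omega_y\bar\omega^{-1/2}). \tag{7}$$
In particular, $Y$ has law $\pi$. The next lemma is [2, Equation (35)]. We include the short proof.

**Lemma 3.2** (Factor two)**.** *For any vectors $\mu_x\in\mathbb R^m$ and any Hermitian operators $O_1,\dots,O_m$,*
$$\mathbb E|\mu_X-\mu_Y|^2\le2\sum_x\pi_x\sum_j\operatorname{Tr}\big[\omega_x(O_j-\mu_{x,j})^2\big].$$

*Proof.* It suffices to treat one coordinate. Put $\Theta=\sum_x\pi_x\mu_x\omega_x$. By (7),
$$\mathbb E\,\mu_X\mu_Y=\|\bar\omega^{-1/4}\Theta\bar\omega^{-1/4}\|_{\mathrm F}^2\ge2\operatorname{Tr}(\Theta O)-\|\bar\omega^{1/4}O\bar\omega^{1/4}\|_{\mathrm F}^2\ge2\operatorname{Tr}(\Theta O)-\operatorname{Tr}(\bar\omega O^2).$$
Substitute this into $\mathbb E(\mu_X-\mu_Y)^2=2\mathbb E\mu_X^2-2\mathbb E\,\mu_X\mu_Y$. □

For $\delta>R^{\mathsf b}_n$, a *pilot* is an $n$-copy learner whose output $\xi$ takes finitely many positive definite values and satisfies $\mathbb E_\rho\mathsf b(\rho,\xi)^2\le\delta$ on $\mathcal C$. Pilots exist, because a nearly optimal learner can be rounded to a fine net of positive definite states. With a finite prior and a pilot, all the procedures below have finitely many histories.

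### 3.2 The Bures risk of an arbitrary model

**Proposition 3.3** (Linear dimension bound)**.** *For every $n\ge1$, $R_n^{\mathsf b}\le6528\,m/n$.*

*Proof.* Fix $\delta>R_n^{\mathsf b}$ and a finite prior. Run a pilot, and apply Lemma 2.1 to its output $\xi$ with $\kappa=n/1152$. On $n$ fresh copies, perform the pretty good measurement for the posterior ensemble. Call its output $\rho'\in\mathcal C$.

In Lemma 3.2, let $O_j$ be the average of $L_j$ over these copies. Equations (5) and (6) give
$$\mathbb E\|\rho-\rho'\|_\sigma^2\le\frac2n\,\mathbb E\operatorname{Tr}(\rho\Lambda)\le\frac{4(m+\kappa\delta)}n.$$
Lemma 1.5(c) and the arithmetic–geometric mean inequality give
$$\mathsf b(\rho,\rho')^2\le18\|\rho-\rho'\|_\sigma^2+\frac1{16}\mathsf b(\rho,\xi)^2+\frac m\kappa.$$
The average risk is thus at most $\delta/8+1224m/n$. Applying Lemma 3.1 and letting $\delta\downarrow R_n^{\mathsf b}$, we obtain
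$$R_{2n}^{\mathsf b}\le\tfrac18R_n^{\mathsf b}+1224\,m/n.$$
Since $R_1^{\mathsf b}\le2$, induction gives $R_n^{\mathsf b}\le3264m/n$ when $n$ is a power of two. Monotonicity in $n$ covers the other cases. □

## 4 The geometric-mean bound

To improve on $m/n$, we must use the fidelity guarantee more fully. By Lemma 1.5(b), two states that are close in Bures distance can have very different means only for observables with a large second moment. We therefore update an estimate mainly in those directions. They depend on the unknown state, so the filter that selects them must itself act on copies of that state.

In Sections 4.1 and 4.2, fix $\xi,\kappa,\sigma,L_j$ from Lemma 2.1 and a known state $\rho'$. Let $\rho$ be an arbitrary state, and write
$$v=\mu(\rho)-\mu(\rho'),\qquad D=\mathsf b(\rho,\xi)^2+\mathsf b(\rho',\xi)^2,\qquad L_u=\sum_ju_jL_j\quad(u\in\mathbb C^m).$$
A bold letter denotes an $m\times m$ matrix whose entries are operators on copies of $\mathbb C^d$. Its entrywise expectation, with every copy in state $\rho$, is denoted by $\langle\mathbf Z\rangle$. The map $\mathbf Z\mapsto\langle\mathbf Z\rangle$ is positive.

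### 4.1 A covariance observable

**Lemma 4.1** (Covariance observable)**.** *There are Hermitian one-copy operators $c_{ij}=c_{ji}$, not depending on $\rho$, such that $\mathbf c=(c_{ij})$ and $S=\langle\mathbf c\rangle$ satisfy*
$$0\preceq S\preceq\kappa\mathrm I,\qquad \operatorname{Tr}S\le2m+\kappa D, \tag{8}$$
$$(u\cdot v)^2\le16D\,u^{\mathsf T}Su\qquad(u\in\mathbb R^m), \tag{9}$$
$$\langle\mathbf c^2\rangle\preceq3\kappa S. \tag{10}$$

*Proof.* Define
$$\mathcal E(Z)=\frac1\kappa\sum_jL_jZL_j,\qquad \mathcal R=\sum_{p\ge0}2^{-p-1}\mathcal E^p.$$
Both maps are completely positive and self-adjoint for the trace pairing. They are subunital by (4), so they do not increase the trace of a positive matrix. Put $\omega=(\rho+\rho')/2$ and $\widetilde\omega=\mathcal R(\omega)$. The geometric weights give
$$\omega+\mathcal E(\widetilde\omega)=2\widetilde\omega. \tag{11}$$

The map
$$\mathcal T(Z)=\tfrac12\mathcal R(Z)+\tfrac12\operatorname{Tr}[\rho'\mathcal R(Z)]\,\mathrm I$$
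is completely positive and subunital. It does not depend on $\rho$, and $\operatorname{Tr}[\rho\mathcal T(Z)]=\operatorname{Tr}(\widetilde\omega Z)$. Set
$$c_{ij}=\mathcal T\big(\tfrac12(L_iL_j+L_jL_i)\big).$$
Then $S$ is real symmetric, and for $u\in\mathbb C^m$,
$$2u^*Su=\operatorname{Tr}[\widetilde\omega(L_u^*L_u+L_uL_u^*)]. \tag{12}$$
In particular, $S\succeq0$. Also,
$$\operatorname{Tr}S=\kappa\operatorname{Tr}\mathcal R(\mathcal E(\omega))\le\kappa\operatorname{Tr}\mathcal E(\omega)=\operatorname{Tr}(\omega\Lambda).$$
The last quantity is at most $\kappa$ by (4), and at most $2m+\kappa D$ by (6). This proves (8).

Equation (11) implies $\rho+\rho'\preceq4\widetilde\omega$, and the triangle inequality gives $\mathsf b(\rho,\rho')^2\le2D$. Lemma 1.5(b) with $H=L_u$ now proves (9).

For (10), let $u\in\mathbb C^m$ and $Z_i=(L_iL_u+L_uL_i)/2$. The Schwarz inequality $\mathcal T(Z)^*\mathcal T(Z)\preceq\mathcal T(Z^*Z)$ yields
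$$\begin{aligned}
u^*\langle\mathbf c^2\rangle u&=\sum_i\operatorname{Tr}[\rho\,\mathcal T(Z_i)^*\mathcal T(Z_i)]\le\sum_i\operatorname{Tr}(\widetilde\omega Z_i^*Z_i)\\
&\le\tfrac12\operatorname{Tr}(\widetilde\omega L_u^*\Lambda L_u)+\tfrac\kappa2\operatorname{Tr}[\mathcal E(\widetilde\omega)L_u^*L_u]\\
&\le\tfrac{3\kappa}2\operatorname{Tr}(\widetilde\omega L_u^*L_u)\le3\kappa\,u^*Su.
\end{aligned}$$
The last line uses (4), (11), and (12). □

The term containing $\mathcal E(\widetilde\omega)$ comes from the second ordering of $L_i$ and $L_u$. The map $\mathcal R$ is introduced so that (11) absorbs this term.

### 4.2 Filtered averages

**Proposition 4.2** (Contraction)**.** *For every $k\ge1$, there are Hermitian operators $O_1,\dots,O_m$ on $2k$ copies, not depending on $\rho$, such that*
$$\sum_i\operatorname{Tr}\big[\rho^{\otimes2k}(O_i-\mu_i(\rho))^2\big]\le\frac{|v|^2}8+\frac{100\kappa D}k+\frac m{3\kappa}+\frac D6. \tag{13}$$

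*Proof.* Put $\gamma=1/(24\kappa)$, and let $\mathbf c^{(t)}$ denote $\mathbf c$ acting on copy $t$. Define
$$\mathbf U_0=\mathrm I,\qquad\mathbf U_t=(\mathrm I-\gamma\mathbf c^{(t)})\mathbf U_{t-1},\qquad\mathbf G=\mathrm I-\mathbf U_k.$$
Each entry of $\mathbf U_t$ is a real linear combination of tensor products of Hermitian operators, and so is Hermitian. Let $\overline L_j$ be the average of $L_j$ over copies $k+1,\dots,2k$. Our observables are
$$O_i=\mu_i(\rho')+\sum_j\mathbf G_{ij}\otimes\big(\overline L_j-\mu_j(\rho')\big).$$

*Moments of the filter.* Set $B=\mathrm I-\gamma S$, so that $0\preceq B\preceq\mathrm I$ and $\langle\mathbf U_t\rangle=B^t$. By (10),
$$\langle(\mathrm I-\gamma\mathbf c)^2\rangle\preceq\mathrm I-2\gamma S+\tfrac18\gamma S\preceq\mathrm I.$$
If $\mathbf Z$ involves only the first $t-1$ copies, taking the expectation on copy $t$ first gives
$$\langle\mathbf Z^*(\mathrm I-\gamma\mathbf c^{(t)})^2\mathbf Z\rangle\preceq\langle\mathbf Z^*\mathbf Z\rangle. \tag{14}$$
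Hence $\langle\mathbf U_k^*\mathbf U_k\rangle\preceq\mathrm I$, and
$$Q:=\langle\mathbf G^*\mathbf G\rangle\preceq P:=2(\mathrm I-B^k),\qquad P\preceq2\mathrm I,\qquad P\preceq2k\gamma S. \tag{15}$$

The fluctuation $\mathbf N_t=\mathbf U_t-B^t$ has mean zero and obeys
$$\mathbf N_t=(\mathrm I-\gamma\mathbf c^{(t)})\mathbf N_{t-1}-\gamma(\mathbf c^{(t)}-S)B^{t-1}.$$
In $\langle\mathbf N_t^*\mathbf N_t\rangle$, each cross term factors between copy $t$ and the earlier copies. It vanishes because $\langle\mathbf N_{t-1}\rangle=0$. Equations (14) and (10) give
$$\langle\mathbf N_t^*\mathbf N_t\rangle\preceq\langle\mathbf N_{t-1}^*\mathbf N_{t-1}\rangle+\tfrac18(\mathrm I-B)B^{2(t-1)}.$$
Since $(\mathrm I-B)\sum_{t=1}^kB^{2(t-1)}\preceq\mathrm I$, we conclude that
$$\langle\mathbf U_k^*\mathbf U_k\rangle\preceq B^{2k}+\tfrac18\mathrm I. \tag{16}$$

*Decomposition of the error.* Abbreviate $\mu=\mu(\rho)$. Then
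$$O_i-\mu_i=-(\mathbf U_kv)_i+\sum_j\mathbf G_{ij}\otimes(\overline L_j-\mu_j).$$
The operators $\overline L_j-\mu_j$ are centered and act on separate copies from the filter. The left side of (13) therefore equals
$$v^{\mathsf T}\langle\mathbf U_k^*\mathbf U_k\rangle v+\frac1k\sum_{j,l}Q_{jl}\big(\operatorname{Tr}(\rho L_jL_l)-\mu_j\mu_l\big). \tag{17}$$

*The first term.* Apply (9) with $u=B^{2k}v$. This gives
$$(v^{\mathsf T}B^{2k}v)^2\le16D\,\|SB^{2k}\|_{\mathrm{op}}\;v^{\mathsf T}B^{2k}v.$$
For $0\le\lambda\le1/\gamma$, we have $\lambda(1-\gamma\lambda)^{2k}\le1/(4k\gamma)$. Thus $v^{\mathsf T}B^{2k}v\le96\kappa D/k$. By (16), the first term of (17) is at most $|v|^2/8+96\kappa D/k$.

*The second term.* The map $\Phi(A)=\sum_{j,l}A_{jl}L_jL_l$ is positive, since $\Phi(uu^*)=L_uL_u^*$. As $0\preceq Q\preceq P$, the second term of (17) is at most $\operatorname{Tr}[\rho\Phi(P)]/k$. The matrix $P$ is real symmetric, so (4) and (15) give
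$$\Phi(P)\preceq2\kappa\mathrm I,\qquad\operatorname{Tr}[\sigma\Phi(P)]=\operatorname{Tr}P\le2k\gamma\operatorname{Tr}S.$$
Lemma 1.5(a) and (8) now show that
$$\frac1k\operatorname{Tr}[\rho\Phi(P)]\le4\gamma\operatorname{Tr}S+\frac{4\kappa D}k\le\frac m{3\kappa}+\frac D6+\frac{4\kappa D}k.$$
Adding the two bounds proves (13). □

### 4.3 Proof of Theorem 1.2

Fix $\delta>R_n^{\mathsf b}$ and a finite prior on $\mathcal C$. Set
$$\kappa=\sqrt{mn/\delta},\qquad\eta_\delta=\sqrt{m\delta/n}=\frac m\kappa=\frac{\kappa\delta}n,\qquad J=\lfloor\log_2n\rfloor+1.$$
The learner proceeds as follows.

1. Run a pilot on $n$ copies. Apply Lemma 2.1 to its output $\xi$, and set $\rho_0=\xi$.
2. For $t=0,\dots,J-1$, take $2\cdot2^t$ fresh copies. Perform the pretty good measurement for the posterior given all earlier outcomes. Call its output $\rho_{t+1}\in\mathcal C$.
3. Return $(\rho_J+\sigma)/\operatorname{Tr}(\rho_J+\sigma)$.

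The number of copies is $n+2(2^J-1)\le5n$. The matrices $\sigma$ and $L_j$ stay fixed after the first step.

Conditional on the history before round $t$, the states $\rho_{t+1}$ and $\rho$ have the same law, by (7). That history includes $\xi$, so
$$\mathbb E\,\mathsf b(\rho_t,\xi)^2\le\delta\qquad(0\le t\le J). \tag{18}$$

Let $e_t=\mathbb E|\mu(\rho)-\mu(\rho_t)|^2$. Summing Lemma 1.5(b) over $H=L_j$ gives $e_0\le4\kappa\delta$. In round $t$, condition on the history and apply Lemma 3.2 to the observables of Proposition 4.2, with $\rho'=\rho_t$ and $k=2^t$. Averaging over the history and using $\mathbb ED\le2\delta$, we get
$$e_{t+1}\le\frac{e_t}4+\frac{400\kappa\delta}{2^t}+\frac23\Big(\frac m\kappa+\delta\Big).$$
Induction gives $e_t\le1600\kappa\delta\,2^{-t}+m/\kappa+\delta$. Since $2^J>n$ and $\rho,\rho_J\in\mathcal C$, Equation (5) yields
$$\mathbb E\|\rho-\rho_J\|_\sigma^2=e_J\le1601\eta_\delta+\delta.$$

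The added mass satisfies $\operatorname{Tr}(\sigma-\xi)\le\eta_\delta$ on every history. By Lemma 1.5(d) and (18), the average chi-squared risk is at most
$$2(2+\eta_\delta)(1601\eta_\delta+\delta)+6\delta+6\eta_\delta.$$
This bound does not depend on the prior, so Lemma 3.1 makes it a bound on $R^\chi_{5n}$. Let $\delta\downarrow R_n^{\mathsf b}$. Proposition 3.3 implies $R_n^{\mathsf b}\le81\eta$, and (1) follows.

If $R_n^{\mathsf b}\le h/n$, then $\eta\le\sqrt{hm}/n$, which gives (2). Proposition 3.3 permits $h=6528m$ for every model. □

## 5 Lower bounds

We prove the three parts of Theorem 1.3 in order.

### 5.1 Sparse models

The missing-mass effect identified in [1] already occurs for commuting states. Take the diagonal states indexed by $\{0,1,\dots,m\}$ that have at most $h$ nonzero entries outside index $0$. This model has affine dimension $m$. For a true diagonal $p$, the empirical distribution satisfies
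$$\mathbb E\,\mathsf b(p,\widehat p)^2\le\sum_{i:p_i>0}\frac{\mathbb E(\widehat p_i-p_i)^2}{p_i}\le\frac hn.$$

For the lower bound, put $k=\min\{h,\lfloor m/2\rfloor\}$, $\ell=\lfloor m/k\rfloor\ge2$, and $t=1/(2n)$. Choose $k$ disjoint blocks of $\ell$ nonzero indices. Independently in each block, put mass $t$ on a uniformly random index. Put the remaining mass on $0$, which is possible because $n\ge h$.

Measuring every copy in the standard basis loses no information. By (3), the loss of an output with diagonal $q$ is at least $\sum_i(p_i-q_i)^2/q_i$. A given block is unobserved with probability $(1-t)^n\ge1/2$. Given any such sample, its occupied index is still uniform. The block then contributes, in conditional expectation,
$$\sum_{i\text{ in the block}}\Big(\frac{t^2}{\ell q_i}+q_i\Big)-2t\ge2t(\sqrt\ell-1)\ge\frac{t\sqrt\ell}2.$$
The risk is therefore at least $k\sqrt\ell/(8n)$. Since $k\ge h/3$ and $k\ell\ge m/2$, this is at least $\sqrt{hm}/(20n)$. □

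### 5.2 Convex models

We use Assouad's hypercube argument. Let $\rho_*$ lie in the relative interior of $\mathcal C$. Its support contains the support of every state in $\mathcal C$, and we compute weighted norms on that space. Choose a basis $X_1,\dots,X_m$ of $V$ that is orthonormal for $\|\cdot\|_{\rho_*}$, and put
$$\rho_z=\rho_*+s\sum_jz_jX_j,\qquad z\in\{\pm1\}^m,\qquad s=\frac1{4\sqrt n}.$$
For large $n$, all these states belong to $\mathcal C$ and satisfy $\rho_*/2\preceq\rho_z\preceq2\rho_*$.

If $z,z'$ differ in one coordinate, then $\mathsf b(\rho_z,\rho_{z'})^2\le\chi^2_{\mathrm B}(\rho_z\,\|\,\rho_{z'})\le8s^2$. Their $n$-copy root fidelity is at least $(1-1/(4n))^n\ge3/4$. Every test between them has average error at least $(1-\sqrt7/4)/2>1/6$. Under the uniform prior, any estimate of $z$ thus has expected Hamming error at least $m/6$.

Given an output $\widehat\sigma$, let $\rho_{\widehat z}$ be a nearest hypercube state in Bures distance. The triangle inequality and Lemma 1.5(b) give
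$$4\,\mathsf b(\rho_z,\widehat\sigma)^2\ge\mathsf b(\rho_z,\rho_{\widehat z})^2\ge\tfrac12\|\rho_z-\rho_{\widehat z}\|_{4\rho_*}^2=\tfrac12s^2\,\#\{j:z_j\ne\widehat z_j\}.$$
Hence $R_n^{\mathsf b}\ge s^2m/48=m/(768n)$. □

### 5.3 One-copy measurements

Choose pairwise anticommuting Hermitian unitaries $A_1,\dots,A_m$, all traceless, in a sufficiently large dimension $d$. For real $u$, we have $(\sum_ju_jA_j)^2=|u|^2\mathrm I$. The states
$$\rho_\theta=\frac1d\Big(\mathrm I+\sum_j\theta_jA_j\Big),\qquad|\theta|\le\tfrac12,$$
form a convex model of affine dimension $m$.

Every POVM element $E$ satisfies $\sum_j(\operatorname{Tr}EA_j)^2\le(\operatorname{Tr}E)^2$ and $\operatorname{Tr}(E\rho_\theta)\ge\operatorname{Tr}E/(2d)$. Its contribution to the trace of the Fisher information is therefore at most $2\operatorname{Tr}E/d$. Summing or integrating over outcomes bounds that trace by $2$ for any one-copy measurement. The chain rule bounds it by $2n$ for an adaptive transcript, as in [1, Section 3.2].

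Give the coordinates of $\theta$ independent priors with density proportional to $\cos^2(\pi\sqrt m\,\theta_j)$ on $|\theta_j|\le1/(2\sqrt m)$. The total Fisher information of this prior is $4\pi^2m^2$. The van Trees inequality [8] gives
$$\mathbb E|\widehat\theta-\theta|^2\ge\frac{m^2}{2n+4\pi^2m^2}$$
for every estimator. Take $\widehat\theta_j=\operatorname{Tr}(\widehat\sigma A_j)$. Equation (3), with $H=\sum_j(\theta_j-\widehat\theta_j)A_j$, shows that $|\widehat\theta-\theta|^2\le\chi^2_{\mathrm B}(\rho_\theta\,\|\,\widehat\sigma)$. □

## 6 Explicit rates

We prove Corollary 1.4. Mixtures of $M$ states have $m<M$, and channel outputs have $m<q^2$. The second and fifth rows follow directly from Theorem 1.2.

For the first row, the random purification channel [18, 15] maps $n$ copies of a state of rank at most $r$ to $n$ copies of a random purification in dimension $rd$. The covariant pure-state measurement has mean infidelity $(rd-1)/(n+rd)$ [1, Equation (36)]. Taking the partial trace of its estimate gives $R_n^{\mathsf b}\le2rd/n$. Now apply (2) with $m\le d^2$.

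For the other rows we need a convenient pilot. Let $K_n$ be the supremum, over finite priors on $\mathcal C$, of the Holevo information of the ensemble $\{\rho^{\otimes n}\}$, in nats. Appendix A shows that $R_n^{\mathsf b}\le2K_n/n$. Thus (1) gives
$$R^\chi_{5n}=O\big(\sqrt{mK_n}/n\big)\qquad\text{whenever }mK_n\le n^2. \tag{19}$$
We bound $K_n$ in each case.

- For a list of $M$ states, $K_n\le\log M$.
- For mixtures of at most $s$ states, the $n$-copy state can be prepared from the histogram of $n$ draws from the mixing weights. There are at most $(M(n+1))^s$ such histograms, so data processing gives $K_n\le s\log(M(n+1))$.
- For channel inputs of rank at most $r$, the $n$ outputs are obtained by a fixed channel from a state in the symmetric subspace of $(\mathbb C^{qr})^{\otimes n}$. Hence $K_n\le qr\log(n+1)$.

Substituting these bounds in (19) proves the remaining rows. □

## A A pilot from Holevo information

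The following bound is used only in Section 6. Its proof adapts the telescoping argument of Yang and Barron [19].

**Lemma A.1** (Information bound)**.** *For every model and every $n\ge1$, $R_n^{\mathsf b}\le2K_n/n$.*

*Proof.* Fix a finite prior $(\pi_x,\rho_x)$. Let $I_j$ be its $j$-copy Holevo information, with $I_0=0$. Both $I_n$ and the optimal Bayes risk are continuous in the states, so we may assume that every $\rho_x>0$. Choose $0\le j<n$ with $I_{j+1}-I_j\le I_n/n$, and write
$$\omega_x=\rho_x^{\otimes j},\qquad W=\sum_x\pi_x\omega_x\otimes\mathrm I,\qquad W_+=\sum_x\pi_x\omega_x\otimes\rho_x,\qquad\Theta=\sum_x\pi_x\omega_x\otimes\rho_x^{1/2}.$$
Let $Y$ be the outcome of the pretty good measurement on $j$ copies. By (7),
$$\alpha:=\mathbb E\operatorname{Tr}(\rho_X^{1/2}\rho_Y^{1/2})=\|W^{-1/4}\Theta W^{-1/4}\|_{\mathrm F}^2.$$

Put
$$F=\int_0^\infty(W^{1/2}+u)^{-1}W_+^{1/2}(W^{1/2}+u)^{-1}\,du.$$
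For $a,b>0$, Cauchy–Schwarz gives $\int_0^\infty(a+u)^{-1}(b+u)^{-1}du\le(ab)^{-1/2}$. Working in an eigenbasis of $W$, we obtain $\|W^{1/4}FW^{1/4}\|_{\mathrm F}\le\|W_+^{1/2}\|_{\mathrm F}=1$. Hence $\sqrt\alpha\ge\operatorname{Tr}(\Theta F)$.

Lieb's triple-matrix inequality [13] states that, for positive definite $A_1,A_2,A_3$,
$$\operatorname{Tr}\exp(\log A_1-\log A_2+\log A_3)\le\int_0^\infty\operatorname{Tr}\big[A_1(A_2+u)^{-1}A_3(A_2+u)^{-1}\big]\,du.$$
Apply it with $A_1=\omega_x\otimes\rho_x^{1/2}$, $A_2=W^{1/2}$, and $A_3=W_+^{1/2}$. The exponent is $\log(\omega_x\otimes\rho_x)+H_x$, where
$$H_x=\tfrac12\big(\log W_+-\log W-\mathrm I\otimes\log\rho_x\big).$$
For a state $\tau>0$, the Peierls–Bogoliubov inequality gives $\operatorname{Tr}e^{\log\tau+H}\ge e^{\operatorname{Tr}\tau H}$. Together with Jensen's inequality, this yields
$$\operatorname{Tr}(\Theta F)\ge\exp\Big(\sum_x\pi_x\operatorname{Tr}[(\omega_x\otimes\rho_x)H_x]\Big)=e^{-(I_{j+1}-I_j)/2}.$$
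Therefore
$$\mathbb E\,\mathsf b(\rho_X,\rho_Y)^2\le\mathbb E\|\rho_X^{1/2}-\rho_Y^{1/2}\|_{\mathrm F}^2=2(1-\alpha)\le\frac{2I_n}n.$$
Lemma 3.1 completes the proof. □
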